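# How Much Can Out-Of-Domain Unlabeled Data Improve Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Saberi et al. (2023) ask how to combine $m$ labeled samples from an arbitrary target with $n$ unlabeled samples from a source at Wasserstein distance $\alpha$. They give upper bounds when both distributions are Gaussian mixtures in $\mathbb R^d$. We determine the minimax excess risk, up to universal constants, when the source is a two-component Gaussian mixture and the target is *any* label-preserving perturbation of it. The result covers robust and non-robust losses. For the transport cost $\|\cdot\|^p$, the rate contains the term $(\alpha d/m)^{1/(p+2)}$ times an unavoidable logarithmic factor. As a consequence, the two samples together can be polynomially better than either alone. For the squared cost, unlabeled data improve on $\sqrt{d/m}$ if and only if $\alpha\ll d/m$ and $n\gg m^2/d$. We also find the optimal polynomial-time rate. Under worst-case lattice assumptions, efficient learners incur excess error of order $\alpha^{1/(p+1)}$, even with a known source and any polynomial number of labels.

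## 1 Introduction

Unlabeled data are often collected under different conditions from the task they are meant to help. Saberi et al. (2023) model this by a Wasserstein shift and propose Robust Self-Supervised (RSS) training. For a pair of isotropic Gaussian mixtures and $n\ge m$, their non-robust excess risk bound has the form
$$\Big(\frac{\alpha d}{m}+\frac dm\sqrt{\frac dn}\Big)^{1/4}+\frac1{\sqrt m}.\tag{1}$$
They conclude that RSS improves on empirical risk minimization (ERM) when $\alpha\lesssim d/m$ and $n\gtrsim m^2/d$. They leave lower bounds open.

Their problem statement goes further than their theorems: it allows an arbitrary target and asks for polynomial time. This paper keeps their Gaussian source, lets the target be arbitrary, and finds the best guarantee with and without the time constraint.

Sections 1.1–1.3 cover earlier work, contributions and notation. Section 2 sets up the problem, Section 3 describes an optimal estimator, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

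### 1.1 Prior works

Without shift, Ţifrea et al. (2023) find the semi-supervised minimax rate for two isotropic Gaussians. They show that no learner beats both supervised learning and clustering followed by a choice of sign. The terms of Theorem 4.1 that do not involve $\alpha$ are essentially the worst case of their bounds over the separation. Deng et al. (2021) study out-of-domain unlabeled data for adversarial robustness with a Gaussian target. For unknown covariance, we use the isotropic-position mixture studied by Davis et al. (2021).

In transfer learning, Redko et al. (2017) give bounds in which a Wasserstein distance enters additively. Under transfer exponents, Hanneke and Kpotufe (2019) show that the minimax rate is that of the better single sample. Rates beating both samples are known in nonparametric regression (Zhou and Yang, 2025; Xiang et al., 2026). Chao and Dobriban (2023) find minimax rates under Wasserstein contamination. They estimate parameters of the clean distribution, whereas our risk is measured on the perturbed one. Like them, we bound transport costs by a Benamou–Brenier argument.

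Our hard instances hide a one-dimensional perturbation in an unknown direction, following Diakonikolas et al. (2017). Our reduction uses continuous LWE and rejection sampling, following Bruna et al. (2021). Lattice hardness of agnostically learning Gaussian halfspaces is due to Diakonikolas et al. (2023) and Tiegel (2023), and to Huang and Juba (2026) in the homogeneous case. Their instances perturb the distribution periodically along the whole hidden direction. To get the right exponent of $\alpha$, we must concentrate the perturbation near one hyperplane.

### 1.2 Main contributions

(i) Theorem 4.1 gives the minimax rate in all of $m,n,d,\alpha,p$ and the robustness parameter $\gamma$, with no logarithmic gap. The optimal estimator knows neither $\alpha$ nor $p$. Theorem 4.2 shows that the exponent $1/(p+2)$ persists at constant separation.

(ii) Corollary 4.3 gives necessary and sufficient conditions for unlabeled data to help. It also shows that the negative conclusion of Ţifrea et al. fails in a vanishing Wasserstein neighborhood of their model. Theorem 4.4 treats unknown covariance, with no eigengap condition.

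(iii) Theorem 4.5 gives the optimal polynomial-time rate under a lattice assumption. In that rate, labels do not reduce the cost of the shift.

### 1.3 Notation and definitions

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Norms are Euclidean or operator norms, and $\Theta$ is the unit sphere of $\mathbb R^d$. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\kappa=d/m$. For $w\ge0$, let
$$f_w(t)=\int_0^1\mathbf 1\{t\le uw\}\,du .$$
Thus $f_0(t)=\mathbf 1\{t\le 0\}$, and $f_w(t)=\min\{1,(1-t/w)_+\}$ for $w>0$. The robust loss $\phi_\gamma$ that Saberi et al. use on labeled data is $f_{1/\gamma}(y\langle\theta,X\rangle)$. We fix $\gamma\in[1,\infty]$, where $\gamma=\infty$ gives the zero-one loss. If $Z=yX$ has law $Q$, put
$$R_w(\theta,Q)=\mathbb E f_w(\langle\theta,Z\rangle),\qquad R=R_{1/\gamma},\qquad \mathcal E(\theta,Q)=R(\theta,Q)-\inf_{\theta'\in\Theta}R(\theta',Q).$$

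## 2 Problem definition

Fix $p\ge1$ and $\alpha\in[0,1]$. The *source* has a uniform label $y\in\{\pm1\}$ and features $X'\mid y\sim\mathcal N(y\mu,I)$, with $\mu\in\mathbb R^d$ unknown. A *target* is any law of $(X,y)$ that can be coupled to the source so that the labels agree and
$$\mathbb E\|X-X'\|^p\le\alpha.\tag{2}$$
As in Saberi et al., no $p$-th root is taken. Requiring the labels to agree is our form of the cluster assumption, since closeness of the marginals alone says nothing about labels.

Let $G=\mathcal N(\mu,I)$, and let $Q$ be the target law of $yX$. Then $\mathcal W_p(Q,G)\le\alpha$ (Definition A.1). Conversely, every such $Q$ comes from a target: draw $Z\sim Q$ and an independent uniform $y$, and set $X=yZ$. Our lower bounds use these targets.

The learner receives $m\ge2$ labeled target samples and, independently, $n\ge0$ unlabeled source samples. It outputs $\hat\theta\in\Theta$. We study
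$$\mathfrak M=\inf_{\hat\theta}\ \sup_{\text{source, target}}\ \mathbb E\,\mathcal E(\hat\theta,Q).$$

## 3 Proposed method: rectified robust training

The risk $R_w$ is stable under transport, so the source can estimate it. The difference $R_w-R$ involves only a slab of width $w$, so the labels can estimate it with low variance. We combine the two estimates. The correction is a control variate, as in prediction-powered inference (Angelopoulos et al., 2023).

Let $J(w)=w\log(e/w)$, an increasing bijection of $(0,1]$. Define $w_j$ by $J(w_j)=2^j/d$ for $0\le j\le\lfloor\log_2d\rfloor$.

**Definition 3.1 (Rectified robust training).** Let $(\lambda,u)$ be a top eigenpair of $\frac1n\sum_iX_i'X_i'^\top-I$. Set $\hat\mu=\sqrt{\lambda_+}\,u$ (or $0$ if $n=0$) and $\hat G_\pm=\mathcal N(\pm\hat\mu,I)$. Let $\hat Q$ and $\hat Q'$ be the empirical laws of $yX$ on the first $\lceil m/2\rceil$ labeled samples and on the rest. Form the following candidates.

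1. Minimizers of $R(\cdot,\hat Q)$, $R(\cdot,\hat G_+)$ and $R(\cdot,\hat G_-)$, each with penalty $0$.
2. For each sign and each $w=w_j\ge1/\gamma$, a minimizer of
$$R_w(\theta,\hat G_\pm)+R(\theta,\hat Q)-R_w(\theta,\hat Q),\tag{3}$$
with penalty $\sqrt{2^j/m}$.

Output the candidate that minimizes $R(\cdot,\hat Q')$ plus its penalty. Minimization to within $1/m$ is enough throughout.

## 4 Theoretical guarantees and lower bounds

Define
$$\Delta=\min\big\{(\gamma\alpha)^{1/p},\ \alpha^{1/(p+1)}\big\},\qquad \Pi=\Big(\frac{\alpha d}{m}\log\Big(e+\frac{d}{m\alpha^{2/p}}\Big)\Big)^{1/(p+2)},$$
with $\Delta=\Pi=0$ when $\alpha=0$.

**Theorem 4.1 (Minimax rate).** *For all values of the parameters,*
$$\mathfrak M\asymp\frac1{\sqrt m}+\min\Big\{1,\ \sqrt{\frac dm},\ \Big(\frac dn\Big)^{1/4}+\min\{\Delta,\Pi\}\Big\}.\tag{4}$$
*Rectified robust training attains this rate.*

Here $\Delta$ is the cost of trusting the source, and $\Pi$ is the cost of correcting it with labels. At $\alpha=0$, the leading term of (1) is the geometric mean of $\sqrt{d/m}$ and $(d/n)^{1/4}$, while the optimal rate has their minimum.

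The supremum in $\mathfrak M$ includes poorly separated sources. The next result shows that the new exponent also appears at constant separation.

**Theorem 4.2 (Fixed separation).** *Let $\gamma=\infty$ and $d\ge5$. Fix any $\mu$ with $\|\mu\|\le1$ and reveal it to the learner. Every learner has a target on which*
$$\mathbb E\,\mathcal E\gtrsim\min\big\{\alpha^{1/(p+1)},\ (\alpha\kappa)^{1/(p+2)},\ \kappa^{2/3}\big\}.$$

This matches $\min\{\Delta,\Pi\}$, up to the logarithm, whenever $\alpha\le\kappa^{(2p+1)/3}$.

**Corollary 4.3.**

*(a) Fix $p$, and let $d\to\infty$ with $m\ge d$. Then $\mathfrak M=o(\sqrt{d/m})$ if and only if*
$$\alpha=o\big((d/m)^{p/2}\big)\quad\text{and}\quad n=\omega(m^2/d).$$

*(b) Let $p=1$, $\gamma=\infty$, $\alpha=\kappa\to0$, $m\le d^4$ and $n\ge d\kappa^{-8/3}$. Then $\mathfrak M\asymp\kappa^{2/3}\log^{1/3}(1/\kappa)$. A learner that ignores the unlabeled data has worst-case excess risk $\gtrsim\kappa^{1/2}$. So does one that uses the labeled data only to choose the sign of $\hat\theta$.*

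For $p=2$, the power $(\alpha d/m)^{1/4}$ in (1) and both thresholds of Saberi et al. are therefore the correct ones for arbitrary targets. This comparison reads $\alpha$ as a transport cost, as in their problem statement. In their theorems $\alpha$ is a distance between Gaussian parameters, and we do not claim that (1) is tight for that smaller class.

**Theorem 4.4 (General Gaussian mixtures).** *Let the source components be $\mathcal N(\pm\mu,\Sigma)$, with unknown $\|\mu\|\le1$ and $I/2\preceq\Sigma\preceq I$. Then the minimax rate is (4) with $(d/n)^{1/8}$ in place of $(d/n)^{1/4}$.*

The threshold for the unlabeled sample size thus moves from $m^2/d$ to $m^4/d^3$. Finally, we turn to running time.

**Theorem 4.5 (Polynomial time).**

*(a) In the setting of Section 2, a polynomial-time learner achieves*
$$\mathbb E\,\mathcal E\lesssim\frac1{\sqrt m}+\Delta+\min\Big\{1,\sqrt{\frac dm},\Big(\frac dn\Big)^{1/4}\Big\}.\tag{5}$$

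*(b) Assume that continuous LWE is hard (Definition A.2). Let $\gamma=\infty$, fix $p\ge1$, $a>0$ and $s\in[0,1]$, and put $\alpha=d^{-a}$ and $\mu=se_1$. No learner running in time $\mathrm{poly}(d)$ can, for all large $d$ and all targets, achieve error at most*
$$\inf_\theta R(\theta,Q)+\alpha^{1/(p+1)}/1000$$
*with probability $2/3$. This holds even if the learner knows $\mu$, draws any polynomial number of samples, and may output any efficiently evaluable classifier.*

The first and last terms of (5) are necessary by Theorem 4.1. For the zero-one loss and polynomially small shifts, part (b) shows that the middle term is necessary too. In particular, the improvement in Corollary 4.3(b) is unavailable in polynomial time when $\kappa=d^{-a}$, whether through RSS or any other method.

## 5 Conclusion

For an arbitrary target near a Gaussian source, labels can correct the shift, and the optimal rate depends on the product $\alpha d/m$. Under a lattice assumption, this correction cannot be computed efficiently. We leave open the exact rate at a fixed positive separation when $\alpha>\kappa^{(2p+1)/3}$, and the optimal polynomial-time rate for unknown covariance.

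## A Auxiliary definitions

**Definition A.1 (Transport cost).** $\mathcal W_p(Q,G)$ is the minimum of $\mathbb E\|Z-Z'\|^p$ over couplings of $Z\sim Q$ and $Z'\sim G$.

**Definition A.2 (Continuous LWE).** One receives independent pairs $(x,z)$ with $x\sim\mathcal N(0,I_k)$. In the *null* case, $z$ is uniform modulo $2\pi$ and independent of $x$. In the *planted* case, $z=k\langle u,x\rangle+e\pmod{2\pi}$. Here $u$ is a uniformly random unit vector shared by all samples, and $e\sim\mathcal N(0,\sigma^2)$ is fresh noise. The hardness assumption is that, for every constant $C>0$ and $\sigma=k^{-C}$, no $\mathrm{poly}(k)$-time test distinguishes the cases with constant advantage.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case GapSVP and SIVP with polynomial approximation factors. They require frequency at least $2\sqrt k$ and a polynomially bounded ratio of frequency to noise. In their normalization, our frequency and noise are $k/\sqrt{2\pi}$ and $\sigma/\sqrt{2\pi}$. As is usual for this problem, we suppress rounding of real numbers.

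**Definition A.3 (Packing).** For $0<\rho\le r\le1/2$, take a maximal $\rho$-separated subset of the ball of radius $r$ in $\mathbb R^{d-1}$. Let $\mathcal V(r,\rho)$ be its image under $x\mapsto(\sqrt{1-\|x\|^2},x)$. By a volume comparison, $|\mathcal V|\ge(r/\rho)^{d-1}$. Distinct elements are at distance at least $\rho$ and make an angle in $[\rho,\pi/3]$.

We also use two standard facts.

**Fact A.4** (Giné and Guillou, 2001, Proposition 2.1, with the usual VC covering bound). For a class of sets of VC dimension $V\ge1$, each of $Q$-probability at most $q\in(0,1]$, the empirical law $Q_N$ of $N$ samples satisfies
$$\mathbb E\sup_C|Q_N(C)-Q(C)|\lesssim\sqrt{\frac{Vq\log(e/q)}N}+\frac{V\log(e/q)}N.$$

**Fact A.5 (Fano).** Suppose each of $M\ge16$ distributions has KL divergence at most $\frac14\log M$ from a common reference. Then any rule for identifying a uniformly chosen one errs with probability at least $1/2$.

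## B Proof of theorems

### Proof of Theorem 4.1

We have $\Delta\ge\alpha^{1/p}$, and $\Pi$ is at least a weighted geometric mean of $\alpha^{1/p}$ and $\sqrt\kappa$. Hence
$$\min\{\Delta,\Pi\}\ge\min\{\alpha^{1/p},\sqrt\kappa\}.\tag{6}$$
Call $0<\alpha^{1/p}<\sqrt\kappa$ the *main case*. In this case put
$$x=\kappa\alpha^{-2/p}>1,\quad L=\log(e+x),\quad w_\circ=\max\{1/\gamma,\alpha^{1/(p+1)}\},\quad w_\star=(xL)^{-p/(p+2)}.$$
Both widths lie in $(0,1]$, and
$$\Delta=(\alpha/w_\circ)^{1/p},\quad\Pi=(\alpha/w_\star)^{1/p},\quad\Pi^2=\kappa w_\star L,\quad L/3\le\log(e/w_\star)\le2L.\tag{7}$$
The equalities follow by substitution. The inequalities follow from $1+\frac13\log x\le\log(e/w_\star)\le1+\log x+\log L$.

**Upper bound.** Condition on the candidates. For a candidate $\theta$ with penalty $t$, Hoeffding's inequality gives
$$\mathbb E\big(|R(\theta,\hat Q')-R(\theta,Q)|-t\big)_+\lesssim m^{-1/2}e^{-2mt^2/3}.$$
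These terms sum to $O(m^{-1/2})$ over all candidates. The selection rule therefore gives
$$\mathbb E\,\mathcal E(\hat\theta,Q)\le\mathbb E\min_{\text{candidates }\theta}\{\mathcal E(\theta,Q)+2\,\mathrm{pen}(\theta)\}+O(m^{-1/2}).\tag{8}$$

The loss is an average of indicators of halfspaces. By Fact A.4, the ERM candidate has expected excess risk $\lesssim\min\{1,\sqrt\kappa\}$.

Let $\eta=\min_\pm\sup_H|\hat G_\pm(H)-G(H)|$, where $H$ ranges over affine halfspaces. Use the minimizing sign from now on. Auxiliary Lemma 2 gives $\mathbb E\eta\lesssim(d/n)^{1/4}$. By Auxiliary Lemma 1, the minimizer of $R(\cdot,\hat G_\pm)$ has excess risk at most $2\eta+8\Delta$.

By (6), it remains to treat the main case with $\Pi<\Delta$, that is, $w_\star>w_\circ$. If every $w_j<w_\star$, then $J(w_\star)>1/2$. In that event (7) gives $\sqrt\kappa\le2\Pi$, and ERM suffices.

Otherwise let $w=w_j$ be the smallest grid point with $w_j\ge w_\star$. We have
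$$f_w(t)-f_{1/\gamma}(t)=\int_0^1\mathbf 1\{u/\gamma<t\le uw\}\,du.$$
The corresponding slabs in $\mathbb R^d$ have VC dimension $O(d)$. Each has $Q$-mass at most $\min\{1,4w\}$, by Auxiliary Lemma 1. That lemma and Fact A.4 bound the expected uniform distance between (3) and $R(\cdot,Q)$ by a constant times
$$\mathbb E\eta+(\alpha/w)^{1/p}+\sqrt{\kappa J(w)}+\kappa\log(e/w).$$
The second term is at most $\Pi$. The third equals the penalty, and minimality of $j$ gives
$$\kappa J(w)\le\max\{1/m,2\kappa J(w_\star)\}\le1/m+4\Pi^2.$$
For the fourth, $w_\star\ge\alpha^{1/(p+1)}$ implies $\Pi\le w_\star$. Hence $\kappa\log(e/w)\le2\kappa L=2\Pi^2/w_\star\le2\Pi$. The candidate's excess risk is at most twice the uniform distance, so (8) proves the upper bound.

**Lower bound.** Auxiliary Lemma 3 gives $\mathfrak M\gtrsim m^{-1/2}$, which settles $d\le4$. For $d\ge5$ it also gives
$$\mathfrak M\gtrsim\min\{1,\sqrt\kappa,(d/n)^{1/4}+\alpha^{1/p}\}.$$
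It remains to show $\mathfrak M\gtrsim\bar\epsilon:=\min\{\Delta,\Pi\}$ in the main case. Let $\bar w=\max\{w_\circ,w_\star\}$. By (7),
$$\bar\epsilon^{\,p}\bar w=\alpha,\qquad\bar\epsilon\le\bar w,\qquad\bar\epsilon^2\le3\kappa J(\bar w).$$
If $\bar w>10^{-6}$, then $\bar\epsilon\le10^6\alpha^{1/p}$ and we are done.

Otherwise apply Auxiliary Lemma 5 with $s=0$, $r=1/2$, $w=4\bar w$ and $\epsilon=\bar\epsilon/20$. Conditions (11) follow from the first two relations and $\bar w\ge1/\gamma$. Also $\log(1/(192\bar w))\ge\frac12\log(e/\bar w)$, so
$$230\epsilon^2\le2\kappa J(\bar w)\le\kappa w\log\frac r{24w}.$$
This is (12), and hence $\mathfrak M\ge\bar\epsilon/960$. ∎

### Proof of Theorem 4.2

Rotate so that $\mu=se_1$. Let $\bar\epsilon$ be the stated minimum, which we may assume positive, and let $\bar w=\max\{\bar\epsilon,\bar\epsilon^2/\kappa\}$. Then $\bar\epsilon^{\,p}\bar w\le\alpha$ and $\bar w^2\le\bar\epsilon\le1$.

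With $c=10^{-6}$, take $w=c\bar w$, $\epsilon=c\bar\epsilon/30$ and $r=48w$. Then
$$sr^2\le2304c^2\bar\epsilon\le\epsilon/5,\qquad230\epsilon^2\le c\kappa w\le\kappa w\log2.$$
The other conditions of Auxiliary Lemma 5 are immediate, and it gives the claim. ∎

### Proof of Corollary 4.3

(a) Since $d\to\infty$, we have $m^{-1/2}=o(\sqrt\kappa)$. The condition $(d/n)^{1/4}=o(\sqrt\kappa)$ is equivalent to $n=\omega(m^2/d)$. The condition on $\alpha$ is necessary by (6). It is sufficient because $\Pi/\sqrt\kappa=(x^{-p/2}L)^{1/(p+2)}\to0$ as $x\to\infty$.

(b) The first two claims follow from (4), with the given $n$ and with $n=0$. For the third, use the last assertion of Auxiliary Lemma 5 with $s=0$, $r=1/2$, $w=\sqrt\alpha/96$ and $\epsilon=w/30$. ∎

### Proof of Theorem 4.4

Now $G=\mathcal N(\mu,\Sigma)$, whose one-dimensional projections still have density at most $1$. The upper bound proof of Theorem 4.1 applies with $\hat G_\pm=\mathcal N(\pm\hat\mu,\hat\Sigma)$ from Auxiliary Lemma 2(b).

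All lower bounds in that proof used sources with $\Sigma=I$ and $\|\mu\|\le1$, so they remain valid. Auxiliary Lemma 3 supplies the additional bound $\min\{1,\sqrt\kappa,(d/n)^{1/8}\}$. ∎

### Proof of Theorem 4.5

(a) For $\nu\in\mathbb R^d$, the direction $\nu/\|\nu\|$ minimizes $R(\cdot,\mathcal N(\nu,I))$. Any direction does so if $\nu=0$. By Auxiliary Lemma 1, this direction has excess risk at most $2\|\nu-\mu\|+8\Delta$ under $Q$.

Use $\nu=\pm\hat\mu$ and the mean $\bar Z$ of $\hat Q$. The coupling (2) gives $\mathbb E\|\bar Z-\mu\|\le\alpha^{1/p}+\sqrt{2\kappa}$, and Auxiliary Lemma 2 controls $\hat\mu$. Choosing among the three directions with $\hat Q'$ costs $O(m^{-1/2})$.

(b) Suppose such a learner exists. Put $w=\alpha^{1/(p+1)}$, $\epsilon=w/30$ and $r=\sqrt{\epsilon/5}$. Given a large $k$, let $d=k^B$, where the integer constant $B\ge2$ is large enough that
$$r/w=(150w)^{-1/2}\ge k^2.$$
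For the secret $u\in\mathbb R^k$, let $v=(\sqrt{1-r^2},ru,0)\in\Theta$. The number $b=\langle v,\mu\rangle=s\sqrt{1-r^2}$ is known without knowing $u$.

The law $Q_v$ of Auxiliary Lemma 4 is an admissible target, since $(2\epsilon)^pw\le\alpha$. By part (c) of that lemma,
$$R(v,Q_v)\le\Phi(-s)+r^2/\sqrt{2\pi}-\epsilon/6\le\Phi(-s)-w/360.\tag{9}$$
We now turn planted samples into exact samples of $Q_v$, and null samples into exact samples of $G$.

*Step 1: changing the frequency.* Let $\omega\in[r/w,5r/w]$, $j=\lceil\omega^2/k^2\rceil$ and $\lambda=k\sqrt j/\omega$. Then $1\le\lambda^2\le1+k^{-2}$. Since $j$ is polynomially bounded, we can fix the noise exponent $C$ so that $j\sigma^2\le1$ for all such $\omega$. From $j$ fresh samples, form
$$x=\lambda j^{-1/2}\sum_ix_i,\qquad z=\sum_iz_i\pmod{2\pi}.$$
Accept the pair with probability $\exp(-(1-\lambda^{-2})\|x\|^2/2)$, and otherwise repeat with the same $\omega$. The acceptance rate is $\lambda^{-k}\ge1/2$, and an accepted $x$ is exactly $\mathcal N(0,I_k)$.

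In the planted case, $z=\omega\langle u,x\rangle+e\pmod{2\pi}$, where $e\sim\mathcal N(0,j\sigma^2)$ is independent of $x$. In the null case, $z$ is uniform and independent of $x$.

*Step 2: superposing frequencies.* Draw $(A,\xi,\vartheta)$ as in Auxiliary Lemma 4(e), and run Step 1 with $\omega=r\xi/w$. Extend $x$ to $Z=(x_0,x,x')$, using independent $x_0\sim\mathcal N(s,1)$ and standard Gaussian $x'$. Then $Z\sim G$, independently of $(A,\xi,\vartheta)$. Keep $Z$ with probability
$$\frac12\Big[1+Ae^{j\sigma^2/2}\cos\Big(z+\frac{\xi\sqrt{1-r^2}}{w}x_0+\vartheta\Big)\Big].$$
This lies in $[0,1]$ because $|A|\le1/2$ and $j\sigma^2\le1$.

In the planted case, the argument of the cosine is $\xi\langle v,Z\rangle/w+\vartheta$ plus the noise. Averaging over the noise cancels the factor $e^{j\sigma^2/2}$. Averaging over the triple then gives the conditional acceptance probability $\frac12(1+h(\langle v,Z\rangle))$. A kept sample therefore has law $Q_v$. In the null case the conditional acceptance probability is $1/2$, so a kept sample has law $G$. In both cases the overall acceptance rate is $1/2$.

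*Step 3: the test.* Give the learner pairs $(yZ,y)$ with independent uniform $y$, and simulate its unlabeled data directly. In the null case, every classifier has error at least the Bayes error $\Phi(-s)$. In the planted case, (9) shows that the learner's error is at most $\Phi(-s)-w/600$ with probability $2/3$.

Evaluating its output on $O(w^{-2})$ fresh samples thus distinguishes the two cases with constant advantage. The expected running time is polynomial in $k$, and truncation makes it polynomial in the worst case. This contradicts the assumption. ∎

## C Auxiliary lemmas

**Auxiliary Lemma 1.** *Suppose $\mathbb E|T-T'|^p\le\alpha$ and $T'$ has density at most $1$.*

*(a) If $w>0$ and $w\ge\alpha^{1/(p+1)}$, then $|\mathbb Ef_w(T)-\mathbb Ef_w(T')|\le4(\alpha/w)^{1/p}$ and $\mathbb P(0\le T\le w)\le4w$.*

*(b) For every $w\ge0$, $|\mathbb Ef_w(T)-\mathbb Ef_w(T')|\le2\alpha^{1/(p+1)}$.*

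*In particular, $\sup_\theta|R(\theta,Q)-R(\theta,G)|\le4\Delta$.*

*Proof.* Let $D=|T-T'|$. Then
$$|f_w(T)-f_w(T')|\le\frac Dw\mathbf 1\{-w\le T'\le2w\}+\mathbf 1\{D>w\}.$$
By Hölder's and Markov's inequalities, the expectation is at most $3(\alpha/w)^{1/p}+\alpha/w^p$. The condition on $w$ gives $\alpha/w^p\le(\alpha/w)^{1/p}\le w$. Likewise, $\mathbb P(0\le T\le w)\le3w+\alpha/w^p\le4w$.

For (b), the two distribution functions differ by at most $\delta+\alpha/\delta^p$ for every $\delta>0$. Let $\delta\to\alpha^{1/(p+1)}$ and use the integral form of $f_w$.

The last claim follows from (a) if $1/\gamma\ge\alpha^{1/(p+1)}>0$, and from (b) otherwise. ∎

**Auxiliary Lemma 2.** *Let $n\ge d$.*

*(a) In the isotropic model, $\mathbb E\min_\pm\|\hat\mu\mp\mu\|\lesssim(d/n)^{1/4}$.*

*(b) In the model of Theorem 4.4, there is an estimator in the parameter set with $\mathbb E[\min_\pm\|\hat\mu\mp\mu\|+\|\hat\Sigma-\Sigma\|]\lesssim(d/n)^{1/8}$.*

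*The same bounds hold for $\mathbb E\eta$, for every $n$.*

*Proof.* Writing $aa^\top-bb^\top$ as the symmetric part of $(a-b)(a+b)^\top$ shows that
$$\|aa^\top-bb^\top\|\ge\tfrac12\|a-b\|\,\|a+b\|.\tag{10}$$

(a) Let $E=\frac1n\sum_iX_i'X_i'^\top-I-\mu\mu^\top$. For independent standard Gaussian vectors $g_i$ with sample mean $\bar g$,
$$E=\mu\bar g^\top+\bar g\mu^\top+\Big(\frac1n\sum_ig_ig_i^\top-I\Big).$$
The usual Gaussian covariance bound gives $\mathbb E\|E\|\lesssim(1+\|\mu\|)\sqrt{d/n}$. By Weyl's inequality, the eigenvalues discarded in forming $\hat\mu\hat\mu^\top$ have absolute value at most $\|E\|$. Thus $\|\hat\mu\hat\mu^\top-\mu\mu^\top\|\le2\|E\|$.

For $\delta=\min_\pm\|\hat\mu\mp\mu\|$, (10) gives $\delta\max\{\delta,\|\mu\|\}\le4\|E\|$. Use $\delta\le2\|E\|^{1/2}$ if $\|\mu\|\le1$, and $\delta\le4\|E\|/\|\mu\|$ otherwise.

(b) On the unit ball,
$$\chi(\xi):=\mathbb E\cos\langle\xi,X'\rangle=\cos\langle\xi,\mu\rangle\,e^{-\xi^\top\Sigma\xi/2}\in[0.3,1].$$
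By symmetrization and contraction, the empirical version of $\chi$ has uniform error $\zeta$ with $\mathbb E\zeta\lesssim\sqrt{d/n}$. Choose admissible $(\hat\mu,\hat\Sigma)$ whose function $\hat\chi$ is uniformly closest to the empirical version. Then $|\hat\chi-\chi|\le2\zeta$.

For $\theta\in\Theta$, put $t=\langle\theta,\mu\rangle$ and $\hat t=\langle\theta,\hat\mu\rangle$. We have
$$\chi(\theta)/\chi(\theta/2)^4=1-\tan^4(t/2),$$
and likewise for $\hat\chi$. Hence $|\tan^2(t/2)-\tan^2(\hat t/2)|\lesssim\sqrt\zeta$. As a function of $t^2$, $\tan^2(t/2)$ has derivative at least $1/4$. So $|t^2-\hat t^2|\lesssim\sqrt\zeta$ for every $\theta$, and (10) gives $\min_\pm\|\hat\mu\mp\mu\|\lesssim\zeta^{1/4}$. The identity $\theta^\top\Sigma\theta=2\log\cos t-2\log\chi(\theta)$ then gives $\|\hat\Sigma-\Sigma\|\lesssim\zeta^{1/4}$. Jensen's inequality proves (b).

Finally, a normal distribution function is uniformly Lipschitz in its mean and variance when the variance is at least $1/2$. This bounds $\eta$ for $n\ge d$. For $n<d$, use $\eta\le1$. ∎

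**Auxiliary Lemma 3.** *We have $\mathfrak M\gtrsim m^{-1/2}$. For $d\ge5$, we also have $\mathfrak M\gtrsim\min\{1,\sqrt\kappa,\tau\}$ for $\tau=\alpha^{1/p}$ and $\tau=(d/n)^{1/4}$. In the model of Theorem 4.4, this holds for $\tau=(d/n)^{1/8}$ as well.*

*Proof.* For $s\le1/2$ and $v\in\Theta$, consider three families.

1. $G=\mathcal N(0,I)$ and $Q=\mathcal N(sv,I)$, which is admissible if $s^p\le\alpha$.
2. $G=Q=\mathcal N(sv,I)$.
3. $G=Q=\mathcal N(sv,I-s^2vv^\top)$.

With $b=s\langle\theta,v\rangle$, the risk is $\int_0^1\Phi\big((u/\gamma-b)/\sigma_b\big)du$, where $\sigma_b=1$ or $\sqrt{1-b^2}$. The argument of $\Phi$ lies in $[-2,2]$, and its derivative in $b$ is at most $-1/2$. Therefore $\mathcal E(\theta,Q)\ge s\|\theta-v\|^2/80$.

First take family 2 with $v=\pm e_1$ and $s=1/(2\sqrt m)$. The unlabeled laws coincide, and the labeled samples have KL divergence $1/2$. By Pinsker's inequality, $\langle\hat\theta,v\rangle\le0$ with probability at least $1/4$ for one of the two signs. This proves the first claim.

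Next take $v\in\mathcal V(1/2,1/4)$, a set of at least $2^{d-1}$ points, and use standard Gaussian data as the reference. A labeled sample contributes KL divergence at most $s^2$. An unlabeled sample contributes $0$ in family 1, and at most $\chi^2=\cosh(s^2)-1\le s^4$ in family 2.

In family 3, the unlabeled coordinate along $v$ is $sy+\sqrt{1-s^2}\,g$ with $g$ standard normal. Its Hermite expansion gives
$$\chi^2=\sum_{i\ge1}s^{2i}\,\frac{(\mathbb E\,\mathrm{He}_i(y))^2}{i!}\lesssim s^8.$$
Here the first three terms vanish, and $\mathrm{He}_i(1)^2\lesssim i!$ by Cramér's inequality.

Choose $s=c\min\{1,\sqrt\kappa,\tau\}$ with a small universal $c$, in the family corresponding to $\tau$. Fact A.5 shows that, for some $v$, $\|\hat\theta-v\|\ge1/8$ with probability at least $1/2$. The expected excess risk is then $\gtrsim s$. ∎

**Auxiliary Lemma 4 (A localized high-frequency perturbation).** *Let $0<w\le1$, $0<\epsilon\le w/30$, $G=\mathcal N(\mu,I)$, $v\in\Theta$ and $b=\langle v,\mu\rangle\in[0,1]$. There is a function $h$, depending only on $(\epsilon,w,b)$, such that $dQ_v=(1+h(\langle v,\cdot\rangle))\,dG$ is a probability measure with the following properties.*

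*(a) $\mathcal W_p(Q_v,G)\le(2\epsilon)^pw$.*

*(b) $\mathrm{KL}(Q_v\|G)\le46\epsilon^2/w$.*

*(c) If $w\ge4/\gamma$, then $R(v,Q_v)\le R(v,G)-\epsilon/6$.*

*(d) If the lines through $\theta$ and $v$ make an angle $\beta\in(0,\pi/2]$, then $|R(\theta,Q_v)-R(\theta,G)|\le\epsilon w/(2\beta)$.*

*(e) $h(t)=\mathbb E[A\cos(\xi t/w+\vartheta)]$ for an efficiently samplable triple with $|A|\le1/2$ and $\xi\in[1,5]$.*

*Proof.* Let $S(\tau)=\sin\tau/\tau$ and $\Psi(\tau)=\cos(3\tau)S(\tau)^2$. Recall that $|S|\le1$, $|S'|\le1/2$ and $\int S^2=\pi$. Define
$$F_0(t)=\Phi(t-b),\qquad F_1(t)=F_0(t)-\epsilon\,\Psi(t/w)\,\varphi(t-b).$$
Then $F_1'=(1+h)F_0'$, where, with $\tau=t/w$,
$$h(t)=-\frac\epsilon w\Psi'(\tau)+\epsilon w\,\tau\Psi(\tau)-\epsilon b\,\Psi(\tau).$$
We have $|\Psi'|\le4|S|$, $|\tau\Psi|\le|S|$ and $|\Psi|\le|S|$. Thus $|h(t)|\le6(\epsilon/w)|S(t/w)|\le1/5$. So $F_1$ is a distribution function, and it is that of $\langle v,Z\rangle$ under $Q_v$. The component of $Z$ orthogonal to $v$ is independent of $\langle v,Z\rangle$ and has the same law under $Q_v$ and $G$.

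(a) For $\lambda\in[0,1]$, let $F_\lambda=(1-\lambda)F_0+\lambda F_1$, with quantile function $q_\lambda$. Then $F_\lambda'\ge F_0'/2$ and $\partial_\lambda q_\lambda=-(F_1-F_0)(q_\lambda)/F_\lambda'(q_\lambda)$. Use the quantile coupling along $v$. Jensen's inequality and a change of variables give
$$\int_0^1|q_1-q_0|^p\le\int_0^1\!\!\int_{\mathbb R}\frac{|F_1-F_0|^p}{(F_\lambda')^{p-1}}\,dt\,d\lambda\le2^{p-1}\epsilon^pw\sqrt{\pi/2}\le(2\epsilon)^pw.$$

(b) We have $\mathrm{KL}\le\int h^2\,dF_0\le36\sqrt{\pi/2}\;\epsilon^2/w\le46\epsilon^2/w$.

(c) For $0\le t\le w/4$, we have $\Psi(t/w)\ge0.7$ and $\varphi(t-b)\ge0.24$. So $F_1\le F_0-\epsilon/6$ on $[0,1/\gamma]$. Now use $R(v,Q_v)=\int_0^1F_1(u/\gamma)\,du$.

(d) Write $\langle\theta,Z\rangle=\pm T\cos\beta+N\sin\beta$, where $T=\langle v,Z\rangle$ and $N$ is an independent Gaussian of variance one. The expected loss given $T$ is Lipschitz in $T$ with constant $\cot\beta/\sqrt{2\pi}$. Also $\int|F_1-F_0|\le\epsilon w\sqrt{\pi/2}$. The risks therefore differ by at most $\frac12\epsilon w\cot\beta\le\epsilon w/(2\beta)$.

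(e) Let $U,U'$ be independent and uniform on $[-1,1]$, and put $\Xi=3+U+U'$. Then
$$\Psi(\tau)=\mathbb E\cos(\Xi\tau),\qquad-\Psi'(\tau)=\mathbb E[\Xi\sin(\Xi\tau)],$$
$$\tau\Psi(\tau)=\tfrac12\mathbb E\big[\sin((4+U)\tau)-\sin((2+U)\tau)\big].$$
Each of the three terms of $h$ is thus an average of sinusoids in $\tau$, with frequencies in $[1,5]$ and amplitudes at most $5\epsilon/w$. Pick one term uniformly and triple its amplitude. This gives $|A|\le15\epsilon/w\le1/2$. ∎

**Auxiliary Lemma 5.** *Let $d\ge5$ and $\mu=se_1$ with $s\in[0,1]$. Suppose positive numbers $w,\epsilon,r$ satisfy*
$$w\ge4/\gamma,\quad\epsilon\le w/30,\quad(2\epsilon)^pw\le\alpha,\quad48w\le r\le1/2,\quad sr^2\le\epsilon/5,\tag{11}$$
$$230\epsilon^2\le\kappa w\log\frac r{24w}.\tag{12}$$
*Then every learner, even one that knows $\mu$, has expected excess risk at least $\epsilon/48$ on some target. Condition (12) is not needed if the line through $\hat\theta$ does not depend on the labeled data.*

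*Proof.* Use the targets $Q_v$ for $v\in\mathcal V=\mathcal V(r,24w)$. They are admissible by Auxiliary Lemma 4(a), and $|\mathcal V|\ge(r/(24w))^{d-1}\ge16$.

Let $R^*=\min_\theta R(\theta,G)=R(e_1,G)$. Since $s-\langle v,\mu\rangle\le sr^2$,
$$R(v,G)\le R^*+sr^2/\sqrt{2\pi}\le R^*+\epsilon/12.$$
Part (c) of Auxiliary Lemma 4 then gives $R(v,Q_v)\le R^*-\epsilon/12$. If the lines through $\theta$ and $v$ make an angle of at least $12w$, part (d) gives $R(\theta,Q_v)\ge R^*-\epsilon/24$.

Distinct lines of $\mathcal V$ are at least $24w$ apart. Hence, whenever $\mathcal E(\hat\theta,Q_v)<\epsilon/24$, the line through $\hat\theta$ identifies $v$.

The law of the unlabeled data does not depend on $v$. By part (b) and (12), the labeled sample has KL divergence from $G^{\otimes m}$ at most
$$\frac{46m\epsilon^2}w\le\frac d5\log\frac r{24w}\le\frac14\log|\mathcal V|.$$
By Fact A.5, identification fails with probability at least $1/2$, which proves the bound. If the line does not depend on the labeled data, it is independent of $v$. Identification then fails with probability at least $15/16$. ∎
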